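# An Exact Criterion on Update Orders and Penalty Weights for Strictly Convex Planning with Coordinatewise Pairwise Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the distributed planner of Bhattacharya, Kumar and Likhachev, one robot at a time replans against penalized pairwise constraints, and every pair has its own increasing penalty weight. We determine exactly which combinations of update order and weights reach the optimum on every instance. The setting is a bounded box, continuously differentiable strictly convex costs, coordinatewise rendezvous or distance constraints, and penalties with the curvature of a power $p>1$. Give a pair of weight $W$ the length $W^{-1/(p-1)}$. A schedule works if and only if all weights tend to infinity and the shortest chain of replannings from the initial plans to a current plan grows infinitely long. No bound is needed on waiting times, weight increments or ratios between weights. Consequently, constant increments with a cyclic order work exactly when $p\ge2$, equal update frequencies do not suffice, and a local weight rule makes every fair order work. A six-robot example shows that the criterion is not sufficient for Euclidean distance constraints.**

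## I. Introduction

A simple way to coordinate robots is to penalize the constraints between them, let them replan in turn, and raise the penalties as they go. Bhattacharya, Kumar and Likhachev [4] proposed such a planner, with a separate weight for each pair and a freely chosen order of replanning. They stress that the weights must rise gradually, and they suggest that the order affects only the running time. We ask what "gradually" has to mean. Exactly which orders and weight sequences lead to the optimum?

The analysis in [4] does not answer this. It assumes *separable optimal flows*, along which every iterate minimizes the whole penalized objective. In the setting of [4] the forces within a pair cancel, so the cost gradients of the robots sum to zero at any such minimizer. Two minimizers that differ in one robot therefore give that robot the same gradient. For strictly convex differentiable costs they coincide, so the assumption holds only if no robot ever moves. A theory for these costs must let the iterates lag behind the penalized optimum.

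Sufficient conditions are known for related methods. Attouch, Cabot, Frankel and Peypouquet [2] treat two alternating proximal blocks with one quadratic penalty of moderate growth, and Tran-Dinh [8] gives accelerated versions with rates. These works allow nonsmooth costs and general linear couplings, which we do not. Increasing penalties have also been analyzed on synchronous networks [7] and partially asynchronous ones [9], with prescribed parameter rules. Arbitrary fair orders are handled by the theory of total asynchrony [3] and by Wu, Liu, Magnússon and Johansson [10]. There the iteration map is fixed, and the limit in [10] is only an approximate optimum. Amir, Nazarov and Peres [1] study best responses for $p$-th power penalties with unit weights and no private costs.

In this paper the order and all the weights vary freely, subject only to monotonicity of the weights. For the problem class of Section II we obtain a condition that is both necessary and sufficient. To our knowledge it is the first such characterization for this type of method.

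The condition uses a shortest-path clock modeled on the cat-and-mouse game of Coppersmith, Doyle, Raghavan and Snir [5]. Our two-point maximum principle is inspired by the meeting-time potential of Coppersmith, Tetali and Winkler [6]. Comparison and two-point arguments for nonlinear averaging also appear in [1]. The main new tool is a potential on sets of edges that tolerates nonlinear penalties, slack constraints and arbitrary upward jumps of the weights.

## II. Problem Definition

### A. The Optimization Problem

Let $G$ be a connected graph on $N\ge2$ robots, with edge set $E$ and $M=|E|$. Robot $i$ chooses a plan $\pi_i\in[0,1]^T$. We minimize

$$c(\pi)=\sum_i c_i(\pi_i)\tag{1}$$

subject to

$$|\pi_i(t)-\pi_j(t)|\le\phi_{ij}(t),\qquad \{i,j\}\in E,\quad 1\le t\le T.\tag{2}$$

The ranges $\phi_{ij}(t)=\phi_{ji}(t)$ lie in $[0,\infty]$. Range $0$ is a rendezvous, and range $\infty$ means no constraint. If $t$ runs over all coordinates of all waypoints, (2) expresses distance constraints in the maximum norm. The problem is always feasible, since equal plans satisfy (2). Violations are measured by

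$$\Omega_{ij}(\pi_i,\pi_j)=\sum_t\psi\big(|\pi_i(t)-\pi_j(t)|-\phi_{ij}(t)\big),\tag{3}$$

where terms with infinite range are zero.

### B. Problem Assumptions

1. Each $c_i$ is continuously differentiable on a neighborhood of $[0,1]^T$.
2. Each $c_i$ is strictly convex. An example is the length $\sum_t\sqrt{1+(\pi_i(t+1)-\pi_i(t))^2}$ of a path with fixed start and goal, with or without a squared acceleration term.
3. The function $\psi$ is $C^1$ on $\mathbb R$, zero on $(-\infty,0]$ and $C^2$ on $(0,\infty)$. For some $p>1$ and $\kappa\ge1$,
$$\kappa^{-1}\le\frac{\psi''(s)}{(p-1)s^{p-2}}\le\kappa,\qquad 0<s\le1.\tag{4}$$

Writing $s_+=\max(s,0)$, Assumption 3 covers $s_+^p$ and, with $p=2$, the smoothed hinge $\sqrt{s_+^2+\delta^2}-\delta$. It excludes the unsmoothed penalties used in the experiments of [4]. Arguments above $1$ never occur, so we redefine $\psi$ there to make (4) hold for all $s>0$. The graph $G$ and the function $\psi$ are fixed throughout.

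## III. The Algorithm

A *schedule* consists of a sequence of robots $r_1,r_2,\dots$ and, for each edge $e$, weights $0<W_e^0\le W_e^1\le\cdots$. Figure 1 shows the planner of [4] driven by a schedule.

> 1. set $\pi_i^0=\arg\min_{[0,1]^T}c_i$ for every $i$
> 2. **for** $k=1,2,\dots$, with $r=r_k$:
> 3. $\quad$ choose $\pi_r^k\in\arg\min_{\pi_r\in[0,1]^T}\big[c_r(\pi_r)+\sum_{j\sim r}W_{rj}^k\,\Omega_{rj}(\pi_r,\pi_j^{k-1})\big]$
> 4. $\quad$ keep $\pi_j^k=\pi_j^{k-1}$ for $j\ne r$
>
> Fig. 1. Replanning under a schedule.

We say that $r_k$ *moves* at iteration $k$. A weight matters only when one of its endpoints moves. Zero initial weights, as in [4], are therefore covered if each weight is positive when first used. Our sufficiency proof applies to individual runs from any initial plans, so it also covers schedules chosen adaptively.

## IV. Theoretical Analysis

### A. Notations and preliminaries

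The *length* of edge $e$ at iteration $k$, and the total length, are

$$\ell_e^k=(W_e^k)^{-1/(p-1)},\qquad \lambda^k=\sum_{e\in E}\ell_e^k .$$

Up to a constant factor, $\ell_e^k$ is the violation at which the edge exerts unit force.

**Definition 1:** [*Clock*] The clock started at iteration $m$ has $\tau_i^{m,m}=0$ for all $i$. For $k>m$ and $r=r_k$,

$$\tau_r^{m,k}=\min_{j\sim r}\big(\tau_j^{m,k-1}+\ell_{rj}^k\big),\qquad \tau_i^{m,k}=\tau_i^{m,k-1}\quad(i\ne r).\tag{5}$$

We write $\tau^{m,k}=\min_i\tau_i^{m,k}$ and $\tau^k=\tau^{0,k}$.

Each new plan is computed from the plans of its robot's neighbors, and $\tau^k$ is the length of the shortest chain of such dependencies from an initial plan to a current one. Equivalently, play the schedule backwards from iteration $k$, with a mouse that must cross an edge whenever its robot moves. Then $\tau^k$ is the least distance the mouse can travel. It depends only on the schedule.

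**Lemma 1:** [*Properties of the Clock*]

i. $\tau^{m,k}$ is nondecreasing in $k$.

ii. $\tau_i^{m,k}\le\tau^{m,k}+\lambda^m$ for all $i$.

iii. $\tau^m+\tau^{m,k}\le\tau^k\le\tau^m+\lambda^0+\tau^{m,k}$.

iv. If every robot moves during $(m,k]$, then $\tau^k\ge\tau^m+\min_e\ell_e^k$.

*Proof:* See Appendix A. ■

### B. Theorems

**Theorem 1:** [*Feasibility and Speed Limit*] Suppose Assumptions 1 and 3 hold. Let $L>0$ bound the absolute values of all partial derivatives of the costs on the box, and put $\rho=L^{1/(p-1)}$. There is a constant $H=H(G,p,\kappa)$ such that the following hold for every schedule, every $t$ and all $0\le m\le k$.

(a) For every edge $\{i,j\}$,
$$|\pi_i^k(t)-\pi_j^k(t)|-\phi_{ij}(t)\le(1-\rho\,\tau^{m,k})_++4H\rho\lambda^m .$$

(b) If $\phi_e(t)=0$ for every edge $e$, then
$$\max_i\pi_i^k(t)\le\max_i\pi_i^m(t)+H\rho\,(\tau^{m,k}+3\lambda^m).$$

*Proof:* See Appendix B. ■

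By (a), a fixed amount of clock time reduces violations to the order of the edge lengths, even without convexity. By (b), a meeting point travels at bounded speed in clock time, however many iterations are spent.

**Definition 2:** [*Universal Schedule*] A schedule is *universal* if the iterates converge to the solution of (1)–(2) for every $T$, all ranges, and all costs satisfying Assumptions 1 and 2.

**Theorem 2:** [*Exact Criterion*] Under Assumption 3, a schedule is universal if and only if

$$W_e^k\to\infty\ \text{ for every }e\in E,\qquad\text{and}\qquad\tau^k\to\infty.\tag{6}$$

If (6) fails, the schedule already fails on an instance with $T=1$ and quadratic costs. If (6) holds and the costs satisfy only Assumption 1, then all limit points are feasible, and the limit, if it exists, is a stationary point of (1)–(2).

*Proof:* See Appendix C. ■

Thus the penalty function matters only through its exponent. The coordinatewise form of (2)–(3), however, cannot simply be replaced by a Euclidean one.

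**Theorem 3:** [*Failure for Euclidean Ranges*] There is an instance with six robots, each choosing one point in a square, with strictly convex quadratic costs, constraints $\|\pi_i-\pi_j\|_2\le\phi_{ij}$ and penalties $\frac12(\|\pi_i-\pi_j\|_2-\phi_{ij})_+^2$, that has the following property. For some schedule satisfying (6) with $p=2$, the iterates do not converge to the optimum.

*Proof:* See Appendix D. ■

## V. Results

We now apply Theorem 2 to particular schedules.

### A. Regular orders

Suppose that every robot moves in each window of $n_0$ iterations, and that all $W_e^k$ are within constant factors of a nondecreasing sequence $w_k$. Lemma 1(iv) bounds $\tau^k$ from below, and (5) gives $\tau^k\le\sum_{n\le k}\lambda^n$. Hence the schedule is universal exactly when

$$w_k\to\infty\qquad\text{and}\qquad\sum_k w_k^{-1/(p-1)}=\infty .$$

If each move adds a constant $\epsilon$ to the weights at the moving robot, we may take $w_k=k$. This rule is universal if and only if $p\ge2$, whatever the value of $\epsilon>0$. For the rendezvous penalty $|s|^p$, this is precisely the range with the two derivatives required in [4].

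### B. Equal frequencies do not suffice

Take a triangle, $p=2$ and $W_e^k=\epsilon(k+1)$. The cyclic order is then universal. Consider instead the order

$$(1,2)^{h_1}\,(3,1)^{h_2}\,(2,3)^{h_3}\,(1,2)^{h_4}\cdots,\qquad h_n=\lceil\log^a(n+1)\rceil,\quad a>0,$$

where an exponent denotes repetition. Each robot has frequency $1/3$, and none moves twice in a row. Phase $n$ ends at iteration $k_n\asymp n\log^a n$.

The robot idle in phase $n+1$ makes the last move of phase $n$. Its clock then exceeds that of the robot idle in phase $n$ by at most $1/(\epsilon k_n)$. Conversely, Lemma 1(iv) applies to any two consecutive phases. So $\tau^k\to\infty$ exactly when $\sum_n1/k_n=\infty$. The schedule is therefore universal if and only if $a\le1$.

### C. A weight rule for every fair order

Let $\chi:[0,\infty)\to(0,\infty)$ be any nondecreasing unbounded function. Before it moves, robot $r=r_k$ sets

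$$W_{rj}^k=\max\big(W_{rj}^{k-1},\ \chi(\tau_r^{0,k-1})\big)\qquad(j\sim r),$$

and all other weights stay unchanged. By (5), this requires sending only one extra number with each plan.

The resulting schedule is universal whenever every robot moves infinitely often. Indeed, if $\tau^k$ were bounded, Lemma 1(ii) would bound all clocks and hence all weights. Lemma 1(iv) would then force $\tau^k\to\infty$, a contradiction. So $\tau^k\to\infty$, and the rule sends every weight to infinity.

### D. Performance

No universal schedule has summable violations on all instances. On the single-constraint instance at the end of Appendix C, the violation is at least a constant times $\ell_{ij}^k$ at every late move of $i$ or $j$. These lengths have infinite sum, because they bound the increments of $\max(\tau_i^{0,k},\tau_j^{0,k})$. Thus no exponent $p$ and no universal schedule gives the rate $O(k^{-1}\log^{-1-\delta}k)$, $\delta>0$, on all instances.

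## VI. Conclusion

For differentiable strictly convex costs and coordinatewise constraints, raising the weights to infinity gradually enough means exactly that the clock (5) diverges. The robots can compute this clock locally and use it to set their weights.

Our constant $H$ is doubly exponential in $M$, and we have not tried to optimize it. We leave open the exact criterion for nonsmooth or merely convex costs, and for Euclidean ranges, where Theorem 3 shows that a further condition is needed.

## VII. Appendix

In Appendices B and C we usually fix a coordinate $t$ and write $u_i^k=\pi_i^k(t)$ and $\phi_e=\phi_e(t)$. Each edge gives two arcs. The arc $(i,j)$ has *stretch* $u_i-u_j-\phi_{ij}$ and *tension* $W_{ij}^k\psi'(u_i-u_j-\phi_{ij})$, which pulls $i$ down and $j$ up. Integrating (4) shows that an edge of weight $W$ and length $\ell$ satisfies, for $s\le s'$,

$$\kappa^{-1}\big((s')_+^{p-1}-s_+^{p-1}\big)\le W\psi'(\ell s')-W\psi'(\ell s)\le\kappa\big((s')_+^{p-1}-s_+^{p-1}\big).\tag{7}$$

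For $r=r_k$, let $D^k$ be the total tension at $u^k$ on arcs leaving $r$, minus that on arcs entering $r$. Let $f^k=-\partial_t c_r(\pi_r^k)$. Optimality in line 3 of Figure 1 gives

$$u_r^k>0\ \Rightarrow\ D^k\le f^k,\qquad\qquad u_r^k<1\ \Rightarrow\ D^k\ge f^k.\tag{8}$$

The reflection $u\mapsto1-u$ preserves the problem class, so each statement below has a mirror image.

### A. Proof of Lemma 1

A new clock value is at least the previous minimum plus an edge length. This gives (i) and (iv).

For (ii), let $d^k$ be the path metric with lengths $\ell^k$. We prove by induction that

$$\tau_i^{m,k}-\tau_j^{m,k}\le d^k(i,j)+\lambda^m-\lambda^k .$$

The right side is nondecreasing in $k$, which handles pairs not involving $r=r_k$. If $i=r\ne j$, apply $\tau_r^{m,k}\le\tau_l^{m,k}+\ell_{rl}^k$ to the next vertex $l$ of a shortest path to $j$. If $j=r\ne i$, take $l$ attaining the minimum in (5) and use $d^k(i,l)\le d^k(i,r)+\ell_{rl}^k$. Since $d^k\le\lambda^k$, (ii) follows.

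Finally, (5) is monotone and commutes with adding a constant to all clocks. By (ii), every $\tau_i^{0,m}$ lies in $[\tau^m,\tau^m+\lambda^0]$. This gives (iii). ■

### B. Proof of Theorem 1

Choose $K\ge2$ such that

$$\kappa^{-1}(K-1)^{p-1}>\kappa N(2M+1)^{p-1}+1,\tag{9}$$

and put $H=2MK^{2^M}$.

Round $\ell_e^k$ up to an integer power of two, $\hat\ell_e^k\in[\ell_e^k,2\ell_e^k)$. At iteration $k$, list the edges as $e_1,\dots,e_M$ by nonincreasing rounded length, breaking ties by a fixed order. For $P\subseteq E$, let $\sigma_a=1$ if $e_a\notin P$ and $\sigma_a=0$ otherwise. Define

$$B_a=\sum_{a'\le a}\sigma_{a'}2^{M-a'},\qquad \Lambda^k(P)=\sum_{a=1}^M\sigma_a\,\hat\ell_{e_a}^k\,K^{B_a}.$$

Write $B=B_M<2^M$. This integer depends on $P$ and $k$.

**Lemma 2:** [*Edge Potential*]

i. $0\le\Lambda^k(P)\le H\lambda^k$.

ii. $\Lambda^k(P\setminus\{e\})\ge\Lambda^k(P)+K^{B+1}\ell_e^k$ for $e\in P$.

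iii. $\Lambda^k(P\cup\{e\})\ge\Lambda^k(P)-2MK^B\ell_e^k$ for $e\in E$.

iv. The numbers $\delta_k=\max_P|\Lambda^k(P)-\Lambda^{k-1}(P)|$ satisfy $\sum_{k>m}\delta_k\le2H\lambda^m$.

*Proof:* Part (i) is immediate.

Let $e=e_a$. Changing $\sigma_a$ leaves the terms before position $a$ unchanged. If $e\in P$, then $B\le B_{a-1}+2^{M-a}-1$. Removing $e$ therefore creates a term with exponent at least $B+1$, and it decreases no later term. This is (ii).

The terms from position $a$ onward total at most $M\hat\ell_e^kK^B$, and they remain nonnegative when $e$ is added. This is (iii).

For (iv), suppose that some rounded length changes at iteration $k$, and let $s$ be the largest old value that changes. Edges whose rounded length exceeds $s$ keep their positions and their terms. Hence $\delta_k\le MK^{2^M}s=Hs/2$. Meanwhile $\sum_e\hat\ell_e$ drops by at least $s/2$. Summing over $k$ and using $\sum_e\hat\ell_e^m\le2\lambda^m$ gives (iv). ■

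Say that $P$ *joins* $i$ to $j$ if it contains a path between them. Every $P$ joins a vertex to itself. Put $\phi(P)=\sum_{e\in P}\phi_e$.

**Lemma 3:** [*Maximum Principle*] Let $r=r_k$ and $j\ne r$. Let $h\in\mathbb R^N$ satisfy $h_r\le h_l+\ell_{rl}^k$ for all $l\sim r$. Fix a sign, and maximize

$$\pm u_i^k-\phi(P)+\rho\big(\Lambda^k(P)+h_i\big)$$

over the pairs $(i,P)$ for which $P$ joins $i$ to $j$. Then no maximizer has $i=r$.

*Proof:* By reflection we may take the plus sign. The maximum is finite, since $(j,\emptyset)$ is admissible. Suppose that $(r,P)$ attains it.

Let $e=\{r,l\}$ be the first edge of a simple path in $P$ from $r$ to $j$. Comparing with $(l,P\setminus\{e\})$ and using Lemma 2(ii), we get

$$u_r^k-u_l^k-\phi_e\ge\rho(K^{B+1}-1)\ell_e^k\ge\rho K^B(K-1)\ell_e^k .$$

In particular $u_r^k>0$. For any edge $e'=\{r,l'\}$, comparing with $(l',P\cup\{e'\})$ and using Lemma 2(iii) gives

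$$u_{l'}^k-u_r^k-\phi_{e'}\le\rho(2MK^B+1)\ell_{e'}^k\le\rho K^B(2M+1)\ell_{e'}^k .$$

By (7) and (9),

$$D^k\ge LK^{B(p-1)}\big[\kappa^{-1}(K-1)^{p-1}-\kappa N(2M+1)^{p-1}\big]>L .$$

This contradicts (8). ■

In the rest of this proof, maxima run over triples $(i,j,P)$ in which $P$ joins $i$ to $j$.

*Part (a).* Let

$$X^k=\max\big[u_i^k-u_j^k-\phi(P)+\rho\big(\Lambda^k(P)+\tau_i^{m,k}\big)\big].$$

Then $X^m\le1+H\rho\lambda^m$. For $k>m$, consider a maximizer.

If $i=j$, Lemmas 1(ii) and 2(i) give $X^k\le\rho\tau^{m,k}+(H+1)\rho\lambda^m$.

If $i\ne j$, Lemma 3 with $h_l=\tau_l^{m,k}$ shows that $i\ne r_k$. With the minus sign, $h=0$ and the endpoints exchanged, it shows that $j\ne r_k$. So only $\Lambda$ has changed in the value of this triple, and $X^k\le X^{k-1}+\rho\delta_k$.

By induction, using Lemmas 1(i) and 2(iv),

$$X^k\le\max(1,\rho\tau^{m,k})+(3H+1)\rho\lambda^m .$$

Taking $P$ to be the single edge $\{i,j\}$, in either orientation, proves (a).

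*Part (b).* Let

$$Y^k=\max\big[u_i^k+\rho\Lambda^k(P)-H\rho\,\tau_j^{m,k}\big].$$

Suppose that a maximizer at $k>m$ has $j=r=r_k$, and let $l$ attain the minimum in (5). Replace $j$ by $l$ and add the edge $\{r,l\}$ to $P$. By Lemma 2(iii), the value rises by at least $\rho(H-2MK^B)\ell_{rl}^k>0$, which is impossible.

Thus $j\ne r$, and Lemma 3 with $h=0$ gives $i\ne r$. Hence $Y^k\le Y^{k-1}+\rho\delta_k$, and so $Y^k\le\max_iu_i^m+3H\rho\lambda^m$. Taking $P=E$ and a robot $j$ with the smallest clock proves (b). ■

### C. Proof of Theorem 2

Fix a feasible vector $\bar u$ for coordinate $t$. Call the arc $(i,j)$ *tight* if $\bar u_i-\bar u_j=\phi_{ij}$. Call a set $A$ of robots *free* if $\bar u_i<1$ on $A$ and no tight arc leaves $A$. For $g\in\mathbb R^N$, write $g(A)=\sum_{i\in A}g_i$.

**Lemma 4:** [*Drift*] Let $A$ be free and $g(A)<0$. There are a nonempty $S\subseteq A$ and constants $\eta,\theta,C>0$ with the following property. If

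$$\|u^k-\bar u\|_\infty\le\eta\quad\text{and}\quad|f^k+g_{r_k}|\le\eta\qquad\text{for all }k\in(m,n],\tag{10}$$

then

$$\min_{i\in S}(u_i^n-\bar u_i)\ge\min_{i\in S}(u_i^m-\bar u_i)+\theta\,\tau^{m,n}-C\lambda^m.\tag{11}$$

Note that (10) imposes nothing on $u^m$.

*Proof:* *Step 1: the set $S$.* For a flow $J$ on arcs, let $\operatorname{div}J$ denote outflow minus inflow. Project $-g|_A$ orthogonally onto the cone of $w\in\mathbb R^A$ satisfying $w_i\le w_j$ on all tight arcs $(i,j)$ inside $A$. This gives

$$-g|_A=w+\operatorname{div}J^\circ ,$$

where $J^\circ\ge0$ is supported on tight arcs with $w_i=w_j$.

Since $\sum_iw_i=-g(A)>0$, the set $S=\{i:w_i>0\}$ is nonempty. It is free, and $J^\circ$ vanishes between $S$ and $A\setminus S$. Let $\mathcal T$ be the set of tight arcs inside $S$. Put $b=(\operatorname{div}J^\circ)|_S$ and $\gamma=\min_Sw$. Then $b$ is the divergence of a nonnegative flow on $\mathcal T$, and

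$$-g_i\ge b_i+\gamma\qquad(i\in S).\tag{12}$$

*Step 2: equilibrium profiles.* For $z\in\mathbb R^S$, let $Q^k(z)$ be the divergence of the flow $W_{ij}^k\psi'(z_i-z_j)$ on $\mathcal T$. Call $z$ a *$k$-profile* if $Q^k(z)=b$.

Let $\xi(J,\ell)\ge0$ solve $\psi'(\xi)=J\ell^{p-1}$. It is the stretch that produces tension $J$ on an edge of length $\ell$. Minimize the coercive convex function $\sum_{e\in\mathcal T}\int_0^{J_e}\xi(y,\ell_e^k)\,dy$ over $J\ge0$ with $\operatorname{div}J=b$. The Lagrange multipliers $z$ satisfy $z_i-z_j\le\xi(J_{ij},\ell_{ij}^k)$, with equality when $J_{ij}>0$. So $k$-profiles exist.

In a profile, an arc $(i,j)$ with positive flow leaves the set $\{l:z_l\ge z_i\}$, which has no inflow. Its flow is therefore at most $\|b\|_1$. Put $\beta=1+\kappa^2(\kappa\|b\|_1)^{1/(p-1)}$. For $0<J\le\|b\|_1$, (4) and (7) give

$$\xi\le\beta\ell,\qquad 0\le\frac{\partial\xi}{\partial\ell}=\frac{(p-1)\psi'(\xi)}{\ell\,\psi''(\xi)}\le\frac{\kappa^2\xi}{\ell}\le\beta.\tag{13}$$

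We claim that there are $k$-profiles $z^k$, $k\ge m$, with

$$\|z^m\|_\infty\le N\beta\lambda^m,\qquad\|z^k-z^{k-1}\|_\infty\le N\beta(\lambda^{k-1}-\lambda^k).\tag{14}$$

Suppose that two consecutive values of an $m$-profile differ by more than $\beta\lambda^m$. By (13), no arc of $\mathcal T$ crosses this gap downwards. Lowering the upper values together until the gap equals $\beta\lambda^m$ changes no flow. Doing this for each gap and adding a constant gives $z^m$.

Now let $z=z^{k-1}$ and let $z'$ be any $k$-profile. Denote their flows by $J$ and $J'$, and put $\delta=\beta(\lambda^{k-1}-\lambda^k)$. Suppose that two consecutive values of $z'-z$ differ by more than $\delta$, and let $Z$ be the set above this gap.

- On an arc leaving $Z$, the stretch has increased and the weight has not decreased. So $J'>J$ unless both vanish.
- On an arc entering $Z$, the stretch has decreased by more than $\delta$. By (13), $J'<J$ unless both vanish.

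Both flows have net outflow $\sum_{i\in Z}b_i$ from $Z$. They must therefore vanish on all crossing arcs. Lower $z'$ on $Z$ until the gap equals $\delta$. Leaving arcs only lose stretch, and entering arcs keep stretch at most $z_i-z_j\le0$, so $z'$ remains a $k$-profile. Doing this for each gap and adding a constant gives $z^k$. This proves (14).

*Step 3: comparison.* Choose $\eta\le\gamma/3$ so small that $\|u-\bar u\|_\infty\le\eta$ forces $u_i<1$ on $S$ and zero tension on every arc that is not tight. Let $\omega$ be the modulus of continuity of $s_+^{p-1}$ on $(-\infty,\beta+1]$. Choose $\theta\in(0,1]$ with $2N\kappa\,\omega(\theta)\le\gamma/3$.

On $S$, put $x^k=u^k-\bar u$ and

$$y_i^k=z_i^k+\theta\,\tau_i^{m,k}+\min_Sx^m-N\beta(2\lambda^m-\lambda^k).$$

We show by induction that $x^k\ge y^k$ for $m\le k\le n$. By (14), this holds at $k=m$, and $y_i^k\le y_i^{k-1}$ for $i\ne r_k$. So only the robot $r=r_k$ needs attention, and only when $r\in S$.

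Suppose that $x_r^k<y_r^k$. Every arc with positive tension leaving $r$ belongs to $\mathcal T$. Also, $Q_r^k$ is nondecreasing in its $r$-th argument and nonincreasing in the others. With (8), this gives

$$f^k\le D^k\le Q_r^k(x^k)\le Q_r^k(y^k).$$

By (5), $y_r^k-y_j^k\le z_r^k-z_j^k+\theta\ell_{rj}^k$ for all neighbors $j\in S$. At most $2N$ arcs meet $r$, so (7) and (13) yield

$$Q_r^k(y^k)\le b_r+2N\kappa\,\omega(\theta)\le b_r+\gamma/3 .$$

But (10) and (12) give $f^k\ge b_r+2\gamma/3$, a contradiction.

Hence $x^n\ge y^n$. Since $\|z^n\|_\infty\le2N\beta\lambda^m$, (11) holds with $C=4N\beta$. ■

*Sufficiency.* Assume (6). Then $\lambda^m\to0$, and Lemma 1(iii) gives $\tau^{m,k}\to\infty$ for each fixed $m$. By Theorem 1(a), all limit points of the iterates are feasible. They form a nonempty compact set. Choose a limit point $\bar\pi$ of *largest* cost, and put $g=\nabla c(\bar\pi)$.

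We use the following observation.

> $(*)$ If $\hat\pi$ is feasible and $\langle g,\hat\pi-\bar\pi\rangle<0$, then in some coordinate, possibly after reflection, there is a free set $A$ with $g(A)<0$ on which $\hat u>\bar u$.

To see this, pick a coordinate in which $d=\hat u-\bar u$ satisfies $\sum_ig_id_i<0$, and write

$$\sum_ig_id_i=\int_0^\infty\big[g(\{d>s\})-g(\{d<-s\})\big]\,ds .$$

After a possible reflection, $A=\{d>s\}$ has $g(A)<0$ for some $s>0$. On $A$ we have $\bar u_i<\hat u_i\le1$. Feasibility of $\hat u$ gives $d_i\le d_j$ on every tight arc $(i,j)$. So $A$ is free, which proves $(*)$.

There are finitely many coordinates, reflections and free sets with $g(A)<0$. By continuity of $\nabla c$, every sufficiently small ball $U$ around $\bar\pi$ has the property that $\pi^k\in U$ implies the inequalities in (10) for all of them.

Suppose that the iterates lie outside such a ball $U$ infinitely often. Take $n_\nu\to\infty$ with $\pi^{n_\nu}\to\bar\pi$, and let $m_\nu$ be the last index before $n_\nu$ whose iterate is outside $U$. Then $m_\nu\to\infty$. Along a subsequence, $\pi^{m_\nu}$ tends to a limit point $\hat\pi\ne\bar\pi$.

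Since $c(\hat\pi)\le c(\bar\pi)$, strict convexity gives $\langle g,\hat\pi-\bar\pi\rangle<0$. Take $A$ from $(*)$ and apply (11) on $(m_\nu,n_\nu]$. In the limit,

$$0\ge\min_S(\hat u-\bar u)>0,$$

a contradiction. Therefore $\pi^k\to\bar\pi$.

If $\bar\pi$ were not stationary, some feasible $\hat\pi$ would satisfy the hypothesis of $(*)$. For a fixed large $m$, (11) would then hold for all $n>m$. Its right side tends to infinity, while its left side is at most $1$. So $\bar\pi$ is stationary, and by convexity it is optimal.

Convexity was not used to prove feasibility of limit points or stationarity of a limit. This gives the last sentence of the theorem.

*Necessity of $\tau^k\to\infty$.* Suppose that $\tau^k\le\tau^\infty<\infty$ for all $k$. Take $T=1$, all ranges zero, and $c_i(u)=\frac L2(u-a_i)^2$, where $a_{r_1}=1$ and all other $a_i$ are $0$. At the optimum every robot is at $1/N$.

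After the first move, all robots except $r_1$ are still at $0$, and (7)–(8) give $u_{r_1}^1\le\kappa^{1/(p-1)}\rho\lambda^1$. Theorem 1(b) and Lemma 1(iii) then give

$$\max_iu_i^k\le\rho\big[\kappa^{1/(p-1)}\lambda^1+H(\tau^\infty+3\lambda^1)\big]\qquad(k\ge1).$$

The bracket does not depend on $L$. For small $L$ the bound is below $1/(2N)$, so the schedule is not universal.

*Necessity of $W_{ij}^k\to\infty$.* A universal schedule has $\tau^k\to\infty$, so every robot moves infinitely often. Take $T=1$, $\phi_{ij}=0$ and all other ranges infinite. Let $c_i(u)=\frac12(u-1)^2$, and let all other costs be $\frac12u^2$.

Universality gives $u_i^k,u_j^k\to1/2$. By (8),

$$W_{ij}^k\,\psi'(|u_i^k-u_j^k|)\to\tfrac12$$

along the moves of $i$ and $j$. Since $\psi'(0)=0$, this forces $W_{ij}^k\to\infty$. By (7), it also gives $|u_i^k-u_j^k|\ge(4\kappa)^{-1/(p-1)}\ell_{ij}^k$ at all late moves of $i$ or $j$, as used in Section V-D. ■

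### D. Proof of Theorem 3

*The instance.* Let $\mathbf e(\vartheta)$ be the unit vector at angle $\vartheta$. For $j\in\mathbb Z_3$, define the positions of an inner robot $j$ and an outer robot $j'$ by

$$\pi_j^*=\mathbf e(120^\circ j),\qquad\pi_{j'}^*=\pi_j^*+\mathbf e(120^\circ j+15^\circ).$$

The workspace is any square containing these points in its interior. The edges are $\{j,j+1\}$, with range $\sqrt3$, and $\{j,j'\}$, with range $1$.

Let $v_e(\pi)$ be the distance between the endpoints of $e$ minus its range, so that $v_e(\pi^*)=0$. Take

$$c(\pi)=\tfrac12\|\pi-a\|^2,\qquad a=\pi^*+\sum_e\nabla v_e(\pi^*).$$

Then $\pi^*$ is the optimum, with all multipliers equal to $1$. The six gradients $\nabla v_e(\pi^*)$ are linearly independent, because each outer robot has one edge and the two inner edges at an inner robot are not parallel.

For an inner robot $j$, let $n_+,n_-,n'$ be the unit vectors from $j$ towards $j+1$, $j-1$ and $j'$. We use the same labels for the corresponding edges. At $\pi^*$ the angles of these vectors are $150^\circ$, $210^\circ$ and $15^\circ$, up to a common rotation. Hence

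$$n_++\alpha n_-+\alpha'n'=0,\tag{15}$$

with $\alpha=\sin45^\circ/\sin15^\circ>5/2$ and $\alpha'=\sin60^\circ/\sin15^\circ>1$.

Choose a closed ball $U$ around $\pi^*$, in the interior of the domain, so small that the following hold on $U$ for each $j$.

- The vectors $n_-,n'$ form a basis, and (15) holds with some $\alpha>5/2$ and $\alpha'>1$.
- Robot $j$ has a position in the workspace that satisfies its constraints with both $j-1$ and $j'$.

The second property holds near $\pi^*$ because the two constraint circles cross transversally there. Let $\Gamma$ bound the absolute values of the coordinates of $\nabla c_j$ in the basis $n_-,n'$ on $U$.

We build the schedule in stages. Each stage has two parts.

*Relaxation.* Set all weights to a common value $W$, larger than the stage number and all earlier weights. As $W\to\infty$, the minimizer $\pi_W$ of the penalized objective tends to $\pi^*$. Stationarity and linear independence then give $Wv_e(\pi_W)_+\to1$. So we may choose $W$ such that $\pi_W$ is interior to $U$ and all $v_e(\pi_W)>0$.

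Now move the six robots cyclically. For a $C^1$ strictly convex function on a product of compact convex sets, cyclic block minimization converges to the minimizer [3, Ch. 3, Prop. 3.9]. After finitely many cycles, the iterate lies in $U$ and all $v_e$ are positive. By Lemma 1(iv), we may also ensure that the clock has advanced by at least $1$.

*Amplification.* Move the inner robots in the order $0,1,2,0,\dots$ until the iterate leaves $U$. Suppose that the iterate is in $U$, all $v_e$ are positive, and $j$ is about to move. A tilde denotes a value after the move.

First raise $W_+$ so that $2W_+v_->\Gamma$. Then raise $W_-$ and $W'$ so far that the best response satisfies $\tilde v_-\le v_-/5$ and $\tilde v'\le v'$. This is possible because these two constraints can be satisfied together.

By (15), the old position of $j$ minimizes the convex function $v_++\alpha v_-+\alpha'v'$ of $\pi_j$, with $\alpha,\alpha'$ held fixed. Therefore

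$$\tilde v_+\ge v_++\alpha(v_--\tilde v_-)+\alpha'(v'-\tilde v')\ge2v_- .$$

Suppose that the new iterate is in $U$. Its tensions $J_e=W_e(\tilde v_e)_+$ satisfy, at the new position,

$$\nabla c_j=J_+\tilde n_++J_-\tilde n_-+J'\tilde n'=(J_--\tilde\alpha J_+)\,\tilde n_-+(J'-\tilde\alpha'J_+)\,\tilde n' .$$

Since $J_+>\Gamma$ and $\tilde\alpha,\tilde\alpha'>1$, both $J_-$ and $J'$ are positive. So all $v_e$ remain positive. Moreover, the value $v_-$ of the next mover is $\tilde v_+$, at least twice that of the present mover. As the $v_e$ are bounded, the iterate leaves $U$ after finitely many moves.

Repeating these stages gives nondecreasing weights that satisfy (6). The iterates nevertheless leave $U$ in every stage, so they do not converge to $\pi^*$. ■
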